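# When to Try the Unknown Arm: An Iterated-Logarithm Threshold for Bandits with a Goal

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A gambler making unit bets wants to reach fortune $G$ before fortune $0$. Each bet is placed either on a fair arm or on an arm whose success probability is unknown and has a prior distribution. Berry and Fristedt showed that the fortunes at which the unknown arm is optimal form an interval. We locate this interval for large $G$.

If the prior has a density that is positive and continuous at $1/2$, the interval is $\{1,\dots,A_G\}$ with
$$A_G\sim \frac{G}{2\sqrt{\log G\,\log\log G}},$$
whatever the density. This case is critical. If the density has a power singularity at $1/2$, then $A_G$ is of order $G$. If it vanishes like a power there, then $A_G$ is asymptotic to a multiple of a fractional power of $G$, with a constant determined by tests of power one. If the prior avoids a neighborhood of $1/2$, then $A_G$ is of order $\log G$, degenerate cases apart.

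*Key words and phrases:* Bandits with a goal, gambler's ruin, timing of experimentation, tests of power one, iterated logarithm, Bayesian sequential design.

## 1. Introduction

Consider a gambler with an integer fortune $k$, $0<k<G$, who bets one unit at a time until his fortune is $0$ or $G$. A pull of the left arm $\mathcal L$ wins with probability $1/2$. A pull of the right arm $\mathcal R$ wins with probability $\rho$, which is unknown and has a prior distribution. Given $\rho$, the outcomes are independent. The gambler chooses each arm in the light of the earlier outcomes, so as to maximize the probability of ending at $G$. This is the problem of Berry and Fristedt (1980a), with finite goals and a fair known arm.

Their Theorem 3.3 and its proof show that, for a given prior, the fortunes at which $\mathcal R$ is optimal form an interval. We ask where the interval is.

**DEFINITION 1.1.** For a fixed prior, $A_G$ is the largest fortune at which $\mathcal R$ is optimal, and $A'_G$ is the largest fortune at which $\mathcal L$ is not optimal. Either is $0$ if there is no such fortune.

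Pulls of $\mathcal L$ carry no information. An optimal gambler who starts above $A_G$ therefore makes his first pull of $\mathcal R$, if he makes one, at a fortune between $A'_G$ and $A_G$. In the medical interpretation given by Berry and Fristedt, the fortune is a patient's condition, $\mathcal L$ is a neutral treatment, and $\mathcal R$ is an untested one. Then $A_G$ says how ill the patient should become before the untested treatment is tried.

**EXAMPLE 1.1.** Suppose $\rho$ is $0$ or $1$, each with positive probability. Berry and Fristedt (1980a, Example 1.1) show that $A_G=1$ for all large $G$. One pull reveals $\rho$, and it is put off as long as possible. ∎

When $\rho$ may be close to $1/2$, no short experiment is decisive, and a slightly favorable arm is of little use to a gambler who is nearly ruined. So the experiment must begin earlier. Let $F$ be the prior distribution of the *drift* $2\rho-1$, and assume throughout that $F[-1,0)>0$ and $F(0,1)>0$. Our results, as $G\to\infty$, are as follows.

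| Mass of $(0,t]$ and of $[-t,0)$ as $t\downarrow0$ | $A_G$ and $A'_G$ | Theorem |
|---|---|---|
| $\sim f_\pm t^\gamma$, $\gamma<1$ | of order $G$ | 5.3 |
| $\sim f_\pm t$ | $\sim\dfrac{\sqrt{f_+/f_-}\;G}{2\sqrt{\log G\log\log G}}$ | 5.1 |
| $\sim f_\pm t^\gamma$, $\gamma>1$ | $\sim\text{const}\cdot G^{2/(\gamma+1)}$, constant identified | 5.2 |
| zero for small $t$ | of order $\log G$ | 6.1 |

The second line is the main result. For a density that is positive and continuous at $\rho=1/2$, and so for every beta prior, $f_+=f_-$ and the prior drops out. A strong optimist and a strong pessimist first try the unknown arm at asymptotically the same fortune.

Here is a heuristic explanation. Suppose the experiment is postponed from fortune $k$ to fortune $k-1$. With probability about $1/G$ the fair arm reaches the goal first, and the experiment is never needed. If the experiment loses $J$ units on average to unfavorable arms, then postponement gains about $J/G^2$. On the other hand, a slightly favorable arm is more likely to ruin the gambler when started one unit lower. Averaged over a prior with a density, this costs about $f_+/(2k^2)$. The threshold is where the two effects balance. The experiment must retain a nearly fair arm for roughly $G^2$ pulls, and the least loss per unit probability of doing so is $J\sim2f_-\log G\log\log G$.

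We know of no earlier determination of the interval for a prior with a density on both sides of the known arm. For finite goals, Berry and Fristedt (1980a) solve the two classes of priors in which one failure, or one success, identifies the better arm. Berry and Fristedt (1980b) treat a two-point prior for dependent arms. Akbarzadeh and Tekin (2016) study a related model whose risky action ends the game at once; with known parameters it is used, if at all, at fortune $1$. Riou, Honda, and Sugiyama (2022) obtain bounds on ruin probabilities and Pareto-optimal policies for bandits with a budget, with neither a prior nor an upper goal.

Several ideas used below come from elsewhere. That the slope of a value function is governed by a stopping problem is familiar in singular control (Karatzas and Shreve 1984). The stopping problem that arises here has the ratio form of the index of Gittins (1979). It concerns tests of power one, for which see Robbins and Siegmund (1974) and Lerche (1986). Its iterated logarithm is the one found by Farrell (1964); we need a truncated and integrated version of his bound that is uniform over all tests, and we prove it. The boundary in Lemma 3.2 is of the type used by Lai (1987) for bandits with a fixed horizon.

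Section 2 sets up notation and convexity. Section 3 gives the two inequalities that connect the threshold with stopping times, and Section 4 solves the resulting stopping problem. Section 5 treats priors with mass near the fair arm, and Section 6 treats priors without.

## 2. Preliminaries

Let $X_1,X_2,\dots\in\{-1,1\}$ be the outcomes on $\mathcal R$. Under $P_x$ they are independent with mean $x$. Most calculations are made under the fair measure $P_0$. Put $h_n=(X_1,\dots,X_n)$ and $S_n=X_1+\dots+X_n$. For a history $h$ of length $n$ with sum $S(h)$, define
$$\ell_x(h)=\prod_{i\le n}(1+xX_i),\qquad F_h(dx)=\ell_x(h)F(dx).$$
Thus $F_h$ is the posterior distribution up to normalization. We have
$$\log \ell_x(h)\le xS(h),\qquad\text{and}\qquad \log\ell_x(h)\ge xS(h)-x^2n\ \text{ if }|x|\le\tfrac12. \tag{2.1}$$

For $x>0$ let $\theta_x=(1-x)/(1+x)\le e^{-2x}$, and set
$$M^+(h)=F_h(0,1],\qquad M^-(h)=F_h[-1,0),$$
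$$c(h)=\int_{x<0}|x|\,F_h(dx),\qquad \Phi(k,h)=\int_{x>0}\theta_x^k\,F_h(dx).$$
We omit the argument $h$ when the history is empty. In particular, $c$ is a positive constant depending only on $F$. Constants implicit in $O(\cdot)$ may depend on $F$.

For a strategy $\psi$ started at $k$, define
$$r_\psi(k,x)=\begin{cases}P_x(\text{ruin}),&x>0,\\ P_x(\text{ruin})-(1-k/G),&x\le0.\end{cases}$$
The game has finite expected duration. If $N$ is the number of pulls of $\mathcal R$, optional stopping gives $G\,P_x(\text{reach }G)=k+xE_xN$. Hence
$$r_\psi(k,x)=|x|\,E_xN/G\qquad(x\le 0), \tag{2.2}$$
and $0\le r_\psi\le1$ for all $x$. The term subtracted in the definition of $r_\psi$ does not depend on $\psi$. So after history $h$ the gambler's problem is to attain
$$D(k,h)=\inf_\psi\int r_\psi(k,x)\,F_h(dx).$$

Here $D(0,h)=M^+(h)$ and $D(G,h)=0$. Write $hX$ for $h$ followed by one more outcome $X$. By (2.2), the optimality equation for $0<k<G$ is
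$$D(k,h)=\min\Big\{\frac{D(k-1,h)+D(k+1,h)}2,\ \ \frac{c(h)}G+E_0D(k+X,hX)\Big\}. \tag{2.3}$$
The two terms correspond to $\mathcal L$ and $\mathcal R$. With finite goals, an arm is optimal exactly when its term attains the minimum (Berry and Fristedt 1980a, Theorem 2.1 and the proof of Theorem 3.1). Thus
$$H(k,h)=c(h)/G+E_0D(k+X,hX)-D(k,h) \tag{2.4}$$
is nonnegative, and it vanishes exactly when $\mathcal R$ is optimal at $(k,h)$.

**LEMMA 2.1.** *The function $D(\cdot,h)$ is convex and nonincreasing, and $H(\cdot,h)$ is convex. Let $2\le k\le G-1$, and suppose $\mathcal R$ is optimal at $(j,h)$.*

*(i) If $j\ge k$, then $(G-k)[H(k-1,h)-H(k,h)]\ge H(k,h)$.*

*(ii) If $j<k$, then $H(k-1,h)\le H(k,h)$.*

**PROOF.** Convexity of $D$ follows from (2.3). Since $D\ge0=D(G,h)$, it is nonincreasing.

At a point where $H>0$, the second difference of $D(\cdot,h)$ is zero. The second difference of $H$ there equals that of the convex function $E_0D(\cdot+X,hX)$. At a point where $H=0$, its second difference is nonnegative because $H\ge0$. So $H$ is convex.

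Both (i) and (ii) hold for any nonnegative convex function on $\{1,\dots,G-1\}$ that vanishes at $j$. ∎

The zero set of $H(\cdot,h)$ is therefore an interval, which recovers the result of Berry and Fristedt in our setting.

For $1\le k\le G$ define
$$d(k,h)=D(k-1,h)-D(k,h),\qquad \beta(k,h)=(G-k)\,d(k,h)-D(k,h).$$
Both are nonnegative, since $\beta(k,h)=\sum_{j>k}[d(k,h)-d(j,h)]$. This formula also shows that
$$\beta(k,h)=0\iff \mathcal L\text{ is optimal at }(j,h)\text{ for all }k\le j<G. \tag{2.5}$$
In that case $d(k,h)=D(G-1,h)$.

**LEMMA 2.2.** *For fixed $k$, under $P_0$, $\Phi(k,h_n)$ is a martingale and $D(k,h_n)$ is a supermartingale. Moreover,*
$$\Phi(k,h)-\Phi(G,h)\le D(k,h)\le\min\{M^+(h),\ M^-(h)+\Phi(k,h)\}. \tag{2.6}$$

**PROOF.** We have $E_0F_{hX}=F_h$. The function $\Phi$ is linear in $F_h$, and $D$ is an infimum of linear functions of $F_h$. This gives the first assertion.

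For $x>0$, $\theta_x$ raised to the current fortune is a $P_x$-submartingale under any strategy. Hence $\theta_x^k\le P_x(\text{ruin})+\theta_x^G$, which gives the lower bound. The upper bounds come from always pulling $\mathcal L$ and from always pulling $\mathcal R$. ∎

## 3. The Threshold; General Theory

For a stopping time $\tau$ of $X_1,X_2,\dots$, let
$$C(\tau)=\int_{x<0}|x|\,E_x\tau\;F(dx)=E_0\sum_{n<\tau}c(h_n).$$
This is the expected amount lost to unfavorable arms in the first $\tau$ pulls. If $\tau\ge1$, then $C(\tau)\ge c$.

Given a fortune $k$, put $K_n=k+S_n$. Write $D_n,d_n,\beta_n$ for the values of $D,d,\beta$ at $(K_n,h_n)$. The next lemma is the exact form of the balance described in Section 1.

**LEMMA 3.1.** *Let $\tau$ be a bounded stopping time and $B>0$. Suppose $2\le K_n\le G-1$ for $n<\tau$, and $|S_n|\le B$ for $n\le\tau$.*

*(i) If for each $n<\tau$ the arm $\mathcal R$ is optimal at $(j,h_n)$ for some $j\ge K_n$, then*
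$$C(\tau)\le 2GB\,D(G-1)+G(G+B)\,E_0[d_\tau;\ \beta_\tau>0].$$

*(ii) If for each $n<\tau$ the arm $\mathcal R$ is optimal at $(j,h_n)$ for some $j<K_n$, and if $\beta(k)=0$, then*
$$G\,E_0\beta_\tau\le C(\tau)+GB\,D(G-1).$$

**PROOF.** Let $w=G-k+B$ and
$$Y_n=w\,d_n-D_n=\beta_n+(B+S_n)\,d_n.$$
For $n\le\tau$ we have $w\ge G-K_n$ and $\beta_n\le Y_n\le\beta_n+2Bd_n$. Apply (2.4) at $K_n-1$ and at $K_n$. On $\{n<\tau\}$ this gives
$$E_0[Y_{n+1}-Y_n\mid h_n]=\frac{c(h_n)}G+w\,[H(K_n-1,h_n)-H(K_n,h_n)]-H(K_n,h_n).$$

In case (i), Lemma 2.1(i) shows that the right side is at least $c(h_n)/G$. Since $Y_0\ge0$, we get $C(\tau)\le G\,E_0Y_\tau$. Where $\beta_\tau>0$, use $Y_\tau\le(G+B)d_\tau$. Where $\beta_\tau=0$, use $Y_\tau\le2B\,D(G-1,h_\tau)$. Finally, $E_0D(G-1,h_\tau)\le D(G-1)$ by Lemma 2.2.

In case (ii), Lemma 2.1(ii) shows that the right side is at most $c(h_n)/G$. Hence $E_0\beta_\tau\le E_0Y_\tau\le Y_0+C(\tau)/G$, and $Y_0=B\,D(G-1)$. ∎

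To apply the lemma we need to know that $D$ is close to $\Phi$ once enough has been observed. For the rest of this section suppose that, for some $\gamma>0$,
$$F\{0<|x|\le t\}=O(t^\gamma)\qquad(t>0). \tag{3.1}$$
Then $\int_{x>0}e^{-xj}F(dx)=O(j^{-\gamma})$, and so $\Phi(j)=O(j^{-\gamma})$.

For $1\le m\le G^2$ define
$$b_n=\sqrt{2\log(e+G/\sqrt n)},\qquad \varepsilon(m)=\frac1G\sum_{\substack{n\in\{m,2m,4m,\dots\}\\ n<2G^2}}b_n^{1+\gamma}\,n^{(1-\gamma)/2}.$$
The last term shows that $G^{-\gamma}=O(\varepsilon(m))$. There are $O(b_m^2)$ terms, and $b_n^2=O(i)$ in the $i$th term from the end. It follows that
$$\varepsilon(m)=\begin{cases}O(G^{-\gamma}),&\gamma<1,\\ O(b_m^4/G),&\gamma=1,\\ O(b_m^{1+\gamma}m^{(1-\gamma)/2}/G),&\gamma>1.\end{cases} \tag{3.2}$$

**LEMMA 3.2.** *Suppose $|S(h)|\le\sqrt m/b_m$, and let $h'$ be $h$ followed by $m$ further outcomes. Uniformly in $j,h,m,G$,*
$$E_0D(j,h')\le\Phi(j,h)+O(\varepsilon(m)).$$
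*Also, $D(j)\le\Phi(j)+O(\varepsilon(1))$.*

**PROOF.** The quantity $E_0D(j,h')$ is the least value of $\int r\,dF_h$ for a gambler who sees $m$ outcomes of $\mathcal R$ free of charge and then starts at $j$. We exhibit one strategy for him.

Let $S_n$ now denote the sum of the first $n$ outcomes after $h$, including the free ones. Let $n$ range over the grid $m,2m,4m,\dots$, and let $n^*$ be the grid point in $[G^2,2G^2)$. Let $\nu$ be the first grid point with $S_n\le-b_n\sqrt n$. The gambler pulls $\mathcal R$ until he has seen $\nu$ outcomes, and pulls $\mathcal L$ from then on.

We shall use the estimate
$$\int_{x\ne0}|x|^i e^{-x^2s^2/8}F_h(dx)=O(s^{-\gamma-i})\qquad(i=0,1;\ s>0,\ s\ge|S(h)|). \tag{3.3}$$
To obtain it, bound $\ell_x(h)$ by $e^{|x|s}$ and apply (3.1) on each set $\{l-1<|x|s\le l\}$, $l=1,2,\dots$.

Let $x>0$. Ruin requires either that $\nu<\infty$ or that the walk driven by $\mathcal R$ alone from $j$ hits $0$. By Hoeffding's inequality,
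$$r(j,x)\le\theta_x^j+\sum_n e^{-(b_n+x\sqrt n)^2/2}\le\theta_x^j+\sum_n\min\{1,\sqrt n/G\}\,e^{-x^2n/2}.$$
By (3.3) with $s=\sqrt n$, the terms with $n\le n^*$ integrate to $O(\varepsilon(m))$. The remaining terms integrate to $O(G^{-\gamma})$.

Let $x<0$. Hoeffding's inequality gives
$$P_x(\nu>n)\le \exp\{-\tfrac12[(|x|\sqrt n-b_n)^+]^2\}\le2\exp\{-x^2n/(8b_n^2)\}.$$
For the second inequality, consider separately $|x|\sqrt n\ge2b_n$ and $|x|\sqrt n<2b_n$. In (2.2), the pulls made after outcome $n^*$ contribute at most $P_x(\nu>n^*)$, because every continuation has $r\le1$. Therefore
$$r(j,x)\le\sum_{n<n^*}\frac{|x|n}G\,P_x(\nu>n)+P_x(\nu>n^*).$$
By (3.3) with $s=\sqrt n/b_n$, this integrates to $O(\varepsilon(m))+O(G^{-\gamma})$. Since $r(j,0)=0$, the first assertion follows.

For the second, take $m=1$ and let the gambler bet on the first outcome. The bound for $x>0$ is unchanged. The bound for $x<0$ increases by at most $1/G\le\varepsilon(1)$. ∎

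**THEOREM 3.1.** *Assume (3.1). For all large $G$ we have $1\le A'_G\le A_G$, and $\mathcal R$ is optimal for the prior exactly at the fortunes $1,\dots,A_G$. Moreover,*
$$G\,D(G-1)=O(\varepsilon(1)),\qquad \Phi(A'_G)=O(\varepsilon(1)). \tag{3.4}$$

**PROOF.** By (2.6), (3.2), and Lemma 3.2, $D(j)\to\Phi(j)$ for each fixed $j$. Hence
$$D(0)-2D(1)+D(2)\to\int_{x>0}(1-\theta_x)^2F(dx)>0.$$
So $\mathcal L$ is not optimal at fortune $1$ for large $G$, and the first assertion follows from Lemma 2.1.

By convexity, $G\,D(G-1)\le2D(\lfloor G/2\rfloor)$, which is $O(\varepsilon(1))$ by Lemma 3.2. Since $D$ is affine on $[A'_G,G]$, (2.6) gives
$$\Phi(A'_G)\le\Phi(G)+D(A'_G)\le\Phi(G)+G\,D(G-1).\qquad ∎$$

If (3.1) holds with some $\gamma\ge1$, then it holds with $\gamma=1$. In that case (3.2) and (3.4) give
$$G\,D(G-1)=O\big((\log G)^2/G\big),\qquad\Phi(A'_G)=O\big((\log G)^2/G\big). \tag{3.5}$$

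## 4. Tests of Power One

Think of a stopping time $\sigma\ge1$ as the time at which $\mathcal R$ is declared unfavorable. We measure such a test by its loss per unit probability of retaining a fair arm.

**DEFINITION 4.1.** With infima taken over stopping times for which the denominator is positive,
$$J(T)=\inf_{1\le\sigma\le T}\frac{C(\sigma)}{P_0(\sigma=T)},\qquad J=\inf_{\sigma\ge1}\frac{C(\sigma)}{P_0(\sigma=\infty)}.$$

Truncating a stopping time shows that $c\le J(T)\le J(T+1)\le J$. It also shows that every stopping time $\tau\ge1$ satisfies
$$J(T)\,P_0(\tau\ge T)\le C(\tau). \tag{4.1}$$
Call a sequence of stopping times $\sigma_T\le T$ *efficient* if $P_0(\sigma_T=T)$ is bounded away from $0$ and $C(\sigma_T)/P_0(\sigma_T=T)\sim J(T)$.

For $0<u<1<v$, let $\sigma(u,v)$ be the first $n$ with $\ell_{-u}(h_n)\ge v$. Then
$$P_0(\sigma(u,v)<\infty)\le1/v,\qquad E_x\sigma(u,v)\le2u^{-2}\log(2v)\quad(x\le-u). \tag{4.2}$$
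The first bound is the maximal inequality for a nonnegative martingale. The second follows from Wald's identity, since the increments $\log(1-uX_i)$ are at most $\log2$ and have $P_x$-mean at least $u^2/2$.

**PROPOSITION 4.1.** *Suppose $F[-t,0)\sim f_-t$ as $t\downarrow0$, with $f_->0$. Then*
$$J(T)\sim f_-\log T\,\log\log T,$$
*and there is an efficient sequence.*

**PROOF.** Write $\Lambda=\log T$, and fix $0<\eta<1/3$. Integration by parts gives
$$\int_{a<-x\le b}\frac{F(dx)}{|x|}=\int_a^b\frac{F[-t,0)}{t^2}\,dt+O(1)\qquad(0<a<b\le1). \tag{4.3}$$

*Upper bound.* Let $u_i=(1+\eta)^{-i}$ for $1\le i\le I$, where $I=O(\Lambda)$ is the first index with $u_I\le T^{-1/2}$. Put
$$\sigma=T\wedge\min_{i\le I}\sigma(u_i,\Lambda^{1+\eta}).$$
By (4.2), $P_0(\sigma=T)\to1$.

If $x<-T^{-1/2}$, choose $i$ with $u_i\le|x|\le(1+\eta)u_i$. Then (4.2) gives
$$|x|E_x\sigma\le2(1+\eta)^2\log(2\Lambda^{1+\eta})/|x|.$$
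The remaining negative $x$ contribute at most $\sqrt T\,F[-T^{-1/2},0)=O(1)$ to $C(\sigma)$. By (4.3),
$$C(\sigma)\le\big((1+\eta)^3+o(1)\big)f_-\Lambda\log\Lambda.$$

*Lower bound.* Let $1\le\sigma\le T$ be any stopping time with $q=P_0(\sigma=T)>0$. All estimates below are uniform in $\sigma$. If $q<\Lambda^{-2}$, then $C(\sigma)/q\ge c\Lambda^2$, which is more than enough. So assume $q\ge\Lambda^{-2}$, and put $p(t)=P_0(\sigma>t)$.

Consider the integers $i\ge3$ with $\Lambda^{2i+3}<T$. Their number is asymptotic to $\Lambda/(2\log\Lambda)$. Call such an $i$ *good* if
$$p(\Lambda^{2i+3})\ge(1-\Lambda^{\eta-1})\,p(\Lambda^{2i-6}).$$
No point lies in more than five of the intervals $(\Lambda^{2i-6},\Lambda^{2i+3}]$. Hence
$$\sum_i\log\frac{p(\Lambda^{2i-6})}{p(\Lambda^{2i+3})}\le5\log\frac1q\le10\log\Lambda.$$
So at most $10\Lambda^{1-\eta}\log\Lambda$ indices are not good, and this is a vanishing fraction.

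Fix a good $i$ and an $x$ with $\Lambda^{-i-1}<-x\le\Lambda^{-i}$. Let
$$s=\lfloor\Lambda^{2i-6}\rfloor,\qquad n=\lfloor2(1-3\eta)x^{-2}\log\Lambda\rfloor.$$
Then $s<n\le\Lambda^{2i+3}$ for large $T$. We claim that, uniformly in $i$ and $x$,
$$P_x(\sigma>n)\ge(1-o(1))\,q. \tag{4.4}$$

Let $P'$ make the outcomes independent, with the first $s$ fair and the rest of mean $x$. The total variation distance between $P'$ and $P_x$ is at most
$$E_0|\ell_x(h_s)-1|\le\big((1+x^2)^s-1\big)^{1/2}=O(\Lambda^{-3})=o(q).$$
The density of $P'$ with respect to $P_0$ at time $n$ is $W=\prod_{s<l\le n}(1+xX_l)$. Under $P'$, $W$ is independent of $\{\sigma>s\}$. Also, $\log W$ has mean at most $(1-3\eta+o(1))\log\Lambda$ and variance $O(\log\Lambda)$. Chebyshev's inequality gives $P'(W>\Lambda^{1-2\eta})=o(1)$. Since $i$ is good,
$$P'(s<\sigma\le n)\le\Lambda^{1-2\eta}P_0(s<\sigma\le n)+o(1)\,p(s)\le(\Lambda^{-\eta}+o(1))\,p(s).$$
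As $P'(\sigma>s)=p(s)\ge q$, (4.4) follows.

Consequently,
$$|x|E_x\sigma\ge(2-6\eta-o(1))\,q\log\Lambda/|x|.$$
By (4.3), the integral of $1/|x|$ over the range belonging to $i$ is $(f_-+o(1))\log\Lambda$, uniformly in $i$. Summing over the good indices gives
$$C(\sigma)/q\ge(1-3\eta-o(1))f_-\Lambda\log\Lambda.$$

Since $\eta$ is arbitrary, the asymptotic formula follows. The tests in the upper bound, with $\eta$ tending to $0$ slowly enough, form an efficient sequence. ∎

**PROPOSITION 4.2.** *Suppose $F[-t,0)=O(t^\gamma)$ with $\gamma>1$. Then $J<\infty$, $J(T)\to J$, and there is an efficient sequence.*

**PROOF.** Let $\sigma=\min_{i\ge1}\sigma(2^{-i},4^i)$. By (4.2), $P_0(\sigma=\infty)\ge2/3$ and $C(\sigma)=O(\sum_i i\,2^{i(1-\gamma)})<\infty$. Thus $J<\infty$.

There are finitely many stopping times bounded by $T$, so some $\sigma_T$ attains $J(T)$. Put $q_T=P_0(\sigma_T=T)$. Then $q_T=C(\sigma_T)/J(T)\ge c/J$, so the sequence is efficient.

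Pass to a subsequence along which $q_T\to q>0$ and, for every $n$, $\sigma_T\wedge n$ is eventually independent of $T$. The limit is a stopping time $\sigma$ with $P_0(\sigma=\infty)\ge q$. By monotone convergence, $C(\sigma)\le q\lim J(T)$. Hence $J\le\lim J(T)$. ∎

## 5. The Threshold for the Classes $\mathbf F_\gamma$

For $\gamma>0$, let $\mathbf F_\gamma$ be the class of priors such that, as $t\downarrow0$,
$$F(0,t]\sim f_+t^\gamma\ \text{ for some }f_+>0,\qquad F[-t,0)=O(t^\gamma).$$
For $\gamma=1$ we also require $F[-t,0)\sim f_-t$ for some $f_->0$. Each class contains the posteriors of its members, since $\ell_x(h)\to1$ as $x\to0$ (provided the posterior still charges $[-1,0)$, which is automatic for $\gamma=1$).

**THEOREM 5.1.** *If $F\in\mathbf F_1$, then*
$$A'_G\sim A_G\sim\sqrt{\frac{f_+}{f_-}}\;\frac{G}{2\sqrt{\log G\,\log\log G}}.$$

**THEOREM 5.2.** *If $F\in\mathbf F_\gamma$ with $\gamma>1$, then*
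$$A'_G\sim A_G\sim\left(\frac{\gamma\,\Gamma(\gamma+1)\,f_+}{2^\gamma J}\right)^{1/(\gamma+1)}G^{2/(\gamma+1)}.$$

**THEOREM 5.3.** *If $F\in\mathbf F_\gamma$ with $\gamma<1$, then $\liminf A'_G/G>0$.*

**REMARKS.** By Theorem 3.1, in each case $\mathcal R$ is optimal exactly on $\{1,\dots,A_G\}$. Sampling does not change the ratio $f_+/f_-$. So in Theorem 5.1 no fixed record on $\mathcal R$, however good or bad, affects the threshold to first order. The convergence is not claimed to be uniform over records. In Theorem 5.2, by contrast, the whole unfavorable part of the prior enters through $J$.

Since $-\log\theta_x\sim2x$ as $x\downarrow0$, the Abelian theorem for Laplace transforms gives, for $F\in\mathbf F_\gamma$,
$$\Phi(j)\sim f_+\Gamma(\gamma+1)(2j)^{-\gamma}\qquad(j\to\infty). \tag{5.1}$$

**PROOF OF THEOREM 5.3.** By (3.2) and (3.4), $\Phi(A'_G)=O(G^{-\gamma})$. Now apply (5.1). ∎

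We prove the other two theorems together. Let $\gamma\ge1$, and let $k^*$ be the asserted asymptotic value of $A_G$. Fix $z>0$ and put
$$k=\lfloor zk^*\rfloor,\qquad\varphi=\gamma\,\Phi(k)/k,\qquad L=\log G.$$
We use two horizons $T_1<T$, with corresponding bounds for the walk:
$$T=\lfloor k^2/L^8\rfloor,\quad B=\lfloor k/L^3\rfloor,\qquad T_1=\lfloor k^2/L^{12}\rfloor,\quad B_1=k/L^5.$$

Note that $k=o(G)$. When $\gamma=1$, we have $\log T\sim\log T_1\sim2L$ and $\varphi\sim f_+/(2k^2)$. In both cases, (5.1) and Propositions 4.1 and 4.2 give
$$\frac{G^2\varphi}{J(T)}\to z^{-\gamma-1},\qquad\frac{G^2\varphi}{J(T_1)}\to z^{-\gamma-1}. \tag{5.2}$$
By (3.5),
$$GB\,D(G-1)\to0. \tag{5.3}$$
Since $B^2/T\sim B_1^2/T_1\sim L^2$, the maximal form of Hoeffding's inequality gives
$$P_0\Big(\max_{n\le T}|S_n|\ge B\ \text{ or }\ |S_{T_1}|>B_1\Big)=o(G^{-2}). \tag{5.4}$$

The next lemma evaluates the terminal terms in Lemma 3.1. We condition at time $T_1$ because the lemma will be applied on events whose probability may tend to zero.

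**LEMMA 5.1.** *Let $E^h$ denote $P_0$-expectation given $h_{T_1}=h$. Uniformly over $h$ with $|S(h)|\le B_1$,*
$$E^h\big[\,|d_T-\varphi|;\ |S_T|\le B\big]=o(\varphi),\qquad E^h\big[\,|\beta_T-G\varphi|;\ |S_T|\le B\big]=o(G\varphi).$$

**PROOF.** Fix $y>0$ and let $j=\lfloor yk\rfloor$. We first show that
$$E^h|D(j,h_T)-\Phi(j)|=o(k^{-\gamma}). \tag{5.5}$$

Put $m=T-T_1\sim T$. Since $b_m=O(\sqrt L)$, we have $B_1\le\sqrt m/b_m$ for large $G$, so Lemma 3.2 applies. Together with the lower bound in (2.6), it gives
$$E^h|D(j,h_T)-\Phi(j,h_T)|\le O(\varepsilon(m))+2\Phi(G,h).$$
By (2.1), $\Phi(G,h)=O(G^{-\gamma})=o(k^{-\gamma})$. For $\varepsilon(m)$ we use (3.2).

* If $\gamma=1$, then $b_m^2=O(\log L)$, so $\varepsilon(m)=O((\log L)^2/G)$. This is $o(1/k)$, because $G/k$ is of order $\sqrt{L\log L}$.
* If $\gamma>1$, then $k^\gamma\varepsilon(m)$ is at most a power of $L$ times $k/G$, and so tends to $0$.

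It remains to compare $\Phi(j,h_T)$ with $\Phi(j)$. We have
$$E^h|\Phi(j,h_T)-\Phi(j)|\le\int_{x>0}\theta_x^j\,E^h|\ell_x(h_T)-1|\,F(dx).$$
For $x\le L/k$, (2.1) shows that $\ell_x(h)\to1$ uniformly, and $x^2m\le L^{-6}$. Hence
$$E^h|\ell_x(h_T)-1|\le|\ell_x(h)-1|+\ell_x(h)\big((1+x^2)^m-1\big)^{1/2}\to0$$
uniformly, and this range contributes $o(\Phi(j))$. For $x>L/k$ the integrand is at most
$$e^{-2xj}(e^{xB_1}+1)\le2e^{-jL/(2k)}e^{-xj/2},$$
and this range contributes $o(k^{-\gamma})$. This proves (5.5).

Now fix a small $\eta>0$. Let $j_1<j_2<j_3<j_4$ be the integer parts of $(1-2\eta)k$, $(1-\eta)k$, $(1+\eta)k$, $(1+2\eta)k$. On $\{|S_T|\le B\}$ we have $j_2<K_T<j_3$ for large $G$. By convexity,
$$\frac{D(j_3,h_T)-D(j_4,h_T)}{j_4-j_3}\le d_T\le\frac{D(j_1,h_T)-D(j_2,h_T)}{j_2-j_1}.$$
By (5.1) and (5.5), each quotient differs from $\varphi$ by at most $(O(\eta)+o(1))\varphi$ in mean absolute value under $E^h$. As $\eta$ is arbitrary, the first assertion follows.

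For the second, recall that $\beta_T=(G-K_T)d_T-D_T$. On $\{|S_T|\le B\}$ we have $K_T=o(G)$ and $D_T\le D(j_2,h_T)$. The mean of the latter is $O(k\varphi)=o(G\varphi)$. ∎

**PROOF OF THEOREMS 5.1 AND 5.2.** Since $A'_G\le A_G$, it suffices to prove the following two statements.

*(i) If $z>1$, then $A_G<k$ for all large $G$.*

Suppose that $A_G\ge k$ along a sequence of values of $G$. Let $\tau$ be the first $n\ge1$ at which $\beta_n=0$, or $|S_n|=B$, or $n=T$. The hypothesis of Lemma 3.1(i) holds at $n=0$ by supposition, and at $0<n<\tau$ by (2.5). With (5.3), the lemma gives
$$C(\tau)\le o(1)+(1+o(1))\,G^2E_0[d_\tau;\ \beta_\tau>0].$$

We always have $d_\tau\le D(K_\tau-1,h_\tau)\le1$, by (2.1) and (2.6). Indeed, if $S_\tau\le0$, then $M^+(h_\tau)\le1$. If $S_\tau>0$, then $K_\tau-1\ge S_\tau$, and so $M^-(h_\tau)+\Phi(K_\tau-1,h_\tau)\le1$. The event in (5.4) therefore contributes $o(G^{-2})$ to the expectation.

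Off that event, $\beta_\tau>0$ implies $\tau=T$, and hence $\tau\ge T_1$. The event $\{\tau\ge T_1\}$ is determined by $h_{T_1}$, so Lemma 5.1 gives
$$E_0[d_\tau;\ \beta_\tau>0]\le o(G^{-2})+(1+o(1))\,\varphi\,P_0(\tau\ge T_1).$$
By (4.1) and (5.2),
$$C(\tau)\le o(1)+\big(z^{-\gamma-1}+o(1)\big)\,C(\tau).$$
This is impossible, since $z>1$ and $c\le C(\tau)<\infty$.

*(ii) If $z<1$, then $A'_G\ge k$ for all large $G$.*

Suppose that this fails along a sequence of values of $G$. Then $\beta(k)=0$ by (2.5). Let $\xi$ be the first $n$ at which either $|S_n|=B$, or $\mathcal R$ is optimal at $(j,h_n)$ for no $j<K_n$. We claim that
$$P_0(\xi<T)\to0. \tag{5.6}$$

The first alternative is covered by (5.4). The second does not occur at $n=0$, by Theorem 3.1. If it occurs at a time $n$ with $|S_n|<B$, then $D(\cdot,h_n)$ is affine on $[0,K_n]$. With $j_0=\lfloor k/3\rfloor\le K_n/2$, this implies
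$$D(j_0,h_n)\ge\tfrac12D(0,h_n)=\tfrac12M^+(h_n). \tag{5.7}$$

Consider the times $m\le n<2m$, where $m<T$ is a power of $2$. Except with probability $2e^{-L^2/4}$, we have $|S_n|\le L\sqrt m$ at all these times. Then (2.1) gives
$$M^+(h_n)\ge e^{-2}F\big(0,\,1/(L\sqrt m)\big],$$
which is at least a positive constant times $(L\sqrt m)^{-\gamma}$. Apply the maximal inequality to the supermartingale $D(j_0,h_n)$, $n\ge m$, and bound its initial mean by Lemma 3.2. The probability that (5.7) occurs in this block is at most
$$2e^{-L^2/4}+O\big((L\sqrt m)^\gamma\,[k^{-\gamma}+\varepsilon(m)]\big).$$

Now sum over the $O(L)$ blocks. The exponential terms sum to $o(1)$. The terms with $k^{-\gamma}$ sum to $O((L\sqrt T/k)^\gamma)=o(1)$. By (3.2), the terms with $\varepsilon(m)$ sum to $O(L^3\sqrt T/G)$ if $\gamma=1$, and to $O(L^{2\gamma}\sqrt T/G)$ if $\gamma>1$. Both tend to $0$. This proves (5.6).

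Let $\sigma_T$ be an efficient sequence, and put $q=P_0(\sigma_T=T)$ and $\tau=\sigma_T\wedge\xi$. Lemma 3.1(ii) and (5.3) give
$$G\,E_0\beta_\tau\le C(\sigma_T)+o(1)=(1+o(1))\,J(T)\,q.$$
On the other hand, $P_0(\tau=T)\ge q-o(1)$ by (5.6), and $q$ is bounded away from $0$. Since $\beta\ge0$, Lemma 5.1 and (5.4) give
$$G\,E_0\beta_\tau\ge G\,E_0[\beta_T;\ \tau=T,\ |S_{T_1}|\le B_1]\ge(1-o(1))\,G^2\varphi\,q.$$
Thus $G^2\varphi\le(1+o(1))J(T)$. This contradicts (5.2), since $z<1$. ∎

## 6. The Threshold for Priors with a Gap

Finally, we consider priors under which the unknown arm cannot be slightly biased.

**THEOREM 6.1.** *Suppose $F\{0<|x|<\delta\}=0$ for some $\delta>0$. Then $A'_G/\log G$ and $A_G/\log G$ are bounded away from $0$ and $\infty$ as $G\to\infty$.*

**PROOF.** Choose $t<1$ with $F(0,t]>0$. Then $\Phi(j)\ge F(0,t]\,\theta_t^j$, and the lower bound follows from (3.5).

For the upper bound, let $B=T=\lceil6\delta^{-2}\log G\rceil$ and $k=2T+1$, and suppose $A_G\ge k$. Let $\tau$ be the first $n\ge1$ at which $\beta_n=0$ or $n=T$. Lemma 3.1(i) and (3.5) give
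$$c\le C(\tau)\le o(1)+2G^2E_0[d_T;\ \tau=T]. \tag{6.1}$$
Now $d_T\le D(K_T-1,h_T)\le D(T,h_T)$. Use the first upper bound in (2.6) when $S_T\le0$, and the second when $S_T>0$. This gives
$$E_0D(T,h_T)\le\int_{x>0}P_x(S_T\le0)F(dx)+\int_{x<0}P_x(S_T>0)F(dx)+\Phi(T).$$
The right side is at most $2e^{-\delta^2T/2}\le2G^{-3}$. So (6.1) fails for large $G$. ∎

**EXAMPLE 6.1.** Let $F\{\delta\}=r=1-F\{-\delta\}$, with $r,\delta\in(0,1)$, and write $\theta=\theta_\delta$. Berry and Fristedt (1980a, Section 6) treat these priors for $G=\infty$. For finite $G$ we show that
$$A_G=\frac{\log G}{\log(1/\theta)}+O(\log\log G).$$

The lower bound follows from (3.5), since $\Phi(j)=r\theta^j$. For the upper bound, note that
$$M^+(h_n)=r(1-\delta^2)^{n/2}\theta^{-S_n/2},\qquad M^-(h_n)=(1-r)(1-\delta^2)^{n/2}\theta^{S_n/2}.$$
If $\mathcal R$ is optimal at some $(j,h_n)$, then (2.3) and (2.6) give $\delta M^-(h_n)/G\le D(j,h_n)\le M^+(h_n)$. This forces $S_n\ge-s$, where
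$$s=\frac{\log[rG/(\delta(1-r))]}{\log(1/\theta)}.$$

Suppose $A_G\ge k$ with $k=\lceil s\rceil+2$, and define $B$, $T$, $\tau$ as in the proof above. Then $K_n\ge2$ for $n<\tau$, so (6.1) holds. By (2.6) and the formulas for $M^\pm$, on $\{\tau=T\}$ we have
$$d_T\le D(K_T-1,h_T)\le(1-\delta^2)^{T/2}\le G^{-3}.$$
This contradicts (6.1) for large $G$. Hence $A_G\le s+2$. ∎

We have not determined the limit of $A_G/G$ in Theorem 5.3, or shown that it exists. The case of a known arm that is not fair is also not treated here.

## References

Akbarzadeh, Nima and Cem Tekin (2016). Gambler's ruin bandit problem. arXiv:1605.06651.

Berry, Donald A. and Bert Fristedt (1980a). Two-armed bandits with a goal; I: One arm known. *Advances in Applied Probability* **12**, No. 3.

Berry, Donald A. and Bert Fristedt (1980b). Two-armed bandits with a goal; II: Dependent arms. *Advances in Applied Probability* **12**, No. 4.

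Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics* **35** 36–72.

Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B* **41** 148–177.

Karatzas, Ioannis and Steven E. Shreve (1984). Connections between optimal stopping and singular stochastic control I. Monotone follower problems. *SIAM Journal on Control and Optimization* **22** 856–877.

Lai, Tze Leung (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics* **15** 1091–1114.

Lerche, Hans Rudolf (1986). The shape of Bayes tests of power one. *Annals of Statistics* **14** 1030–1048.

Riou, Charles, Junya Honda, and Masashi Sugiyama (2022). The survival bandit problem. arXiv:2206.03019.

Robbins, Herbert and David Siegmund (1974). The expected sample size of some tests of power one. *Annals of Statistics* **2** 415–436.
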